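\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Int}{Int}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multipliers without the rank theorem]{Lagrange multipliers in infinite dimension without the rank theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Blot's multiplier theorem for equality constraints in Banach spaces, in which the differential of the constraint has complemented kernel and image and satisfies a constant rank condition. The proof adds a slack variable, applies the implicit function theorem with one real parameter, and observes that the slack is zero. We also recover Blot's application to discounted variational problems on bounded sequences.
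\end{abstract}
\maketitle
Classification MSC 2010: 49K27, 49K30.

\section{Introduction}
Firstly we state the two classical theorems on which our proof rests (Section 3).
\vskip1mm
\noindent
Secondly (Section 4) we consider the problem
\[
(M)
\left\{
\begin{array}{rl}
{\rm Maximize} & J(x)\\
{\rm subject\; to}& f(x) = 0,
\end{array}
\right.
\]
where $f$ maps an open subset of a Banach space $X$ into a Banach space $Y$. Let $\hat{x}$ be a local solution, with $J$ differentiable at $\hat{x}$ and $f$ of class $C^1$ near $\hat{x}$. Suppose that $\Ker Df(\hat{x})$ is complemented, and that $\Img Df(\hat{x})$ is closed and has a closed complement $F_2$ which meets $\Img Df(x)$ only at $0$ for all $x$ near $\hat{x}$. The main theorem of Blot \cite{Bl} (Theorem 4.1) says that $DJ(\hat{x}) = \lambda \circ Df(\hat{x})$ for some $\lambda \in Y^*$.

The proof in \cite{Bl} uses the infinite-dimensional rank theorem of \cite{Bl1} to make the feasible set a manifold, computes its tangent space, and ends with the closed range theorem. Earlier, Ma \cite{Ma} (Theorems 2.1 and 3.1) had obtained the same conclusion, stated for $J$ of class $C^1$ and with the hypotheses on $f$ imposed at every feasible point. He writes the multiplier with a generalized inverse, but he too draws his feasible curves from a rank theorem. The later works \cite{BLR1} and \cite{BLR2}, which allow inequalities, combine a rank theorem with Lyusternik's theorem.

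We replace the equation $f(x) = 0$ by $f(x) = w$, with a slack variable $w \in F_2$. The new equation is regular, so the implicit function theorem gives curves of solutions. Along such a curve the velocity of $w$ lies both in $F_2$ and in $\Img Df(x)$. Hence $w$ stays at $0$ and the curve is feasible. Differentiating $J$ along it gives the multiplier rule. We need no normal form, no chart, no tangent space and no duality theorem.
\vskip1mm
\noindent
Lastly (Section 5) we deduce the Euler--Lagrange equation of \cite{Bl} (Theorem 6.1) for a discounted problem in discrete time, together with a geometric bound on the multipliers. This requires no differential calculus on sequence spaces.

\section{Notation}
Throughout, $X$ and $Y$ are real Banach spaces, and $Y^*$ is the topological dual of $Y$. We write $X = E_1 \oplus E_2$ when $E_1$ and $E_2$ are closed vector subspaces with $E_1 + E_2 = X$ and $E_1 \cap E_2 = \{0\}$.\\
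Fr\'echet differentials are written with $D$, partial differentials with $D_1$ and $D_2$, and derivatives of curves with a prime. The interior of a set $A$ is $\Int A$.\\
We put $\N_* := \N \setminus \{0\}$. A sequence $(x_t)_t$ is abbreviated to $\underline{x}$. The symbols $\ell^{\infty}$ and $\ell^1$ refer to bounded sequences and to sequences with summable norms.

\section{Two classical theorems in infinite dimension}
This section contains the results which we quote in the proof of the main theorem. Both can be found in \cite{La} (Chapters XV and XIV respectively). Here $Z$ is a real Banach space.

\begin{theorem}[Banach]\label{th31}
A continuous linear bijection from $Z$ onto $Y$ is an isomorphism, i.e.\ its inverse is continuous.
\end{theorem}

\begin{theorem}[Implicit function theorem, one real parameter]\label{th32}
Let $\Phi$ be a $C^1$ mapping from an open neighborhood of $(0,0)$ in $\R \times Z$ into $Y$. Suppose that $\Phi(0,0) = 0$ and that $D_2\Phi(0,0)$ is an isomorphism. Then there are $\epsilon > 0$ and a $C^1$ curve $z : (-\epsilon, \epsilon) \to Z$ such that $z(0) = 0$ and $\Phi(s, z(s)) = 0$ for $|s| < \epsilon$.
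\end{theorem}

\section{The multiplier rule in Banach spaces}
We now prove Theorem 4.1 of \cite{Bl}, with its hypotheses unchanged. Let $A$ be an open subset of $X$, and let $J : A \to \R$ and $f : A \to Y$ be the data of $(M)$.

\begin{theorem}\label{th41}
Suppose that $(M)$ has a local solution $\hat{x}$ with the following properties.
\begin{enumerate}
\item[(a)] $DJ(\hat{x})$ exists, and $f$ is $C^1$ near $\hat{x}$.
\item[(b)] $\Img Df(\hat{x})$ is closed, and there are closed vector subspaces $E_1$ and $F_2$ such that $X = E_1 \oplus \Ker Df(\hat{x})$ and $Y = \Img Df(\hat{x}) \oplus F_2$.
\item[(c)] $\Img Df(x) \cap F_2 = \{0\}$ for every $x$ in an open neighborhood $A_0$ of $\hat{x}$.
\end{enumerate}
Then $DJ(\hat{x}) = \lambda \circ Df(\hat{x})$ for some $\lambda \in Y^*$.
\end{theorem}

\begin{proof}
Put $T := Df(\hat{x})$. By (b), $L(v,w) := Tv + w$ is a continuous linear bijection from $E_1 \times F_2$ onto $Y$. It is an isomorphism by Theorem \ref{th31}, so we can define $\lambda \in Y^*$ by
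\begin{equation}\label{eq41}
\lambda(Tv + w) := DJ(\hat{x})v \qquad (v \in E_1,\ w \in F_2).
\end{equation}

Fix $h \in X$. The mapping $\Phi(s,(v,w)) := w - f(\hat{x} + sh - v)$ is $C^1$ near the origin, with $\Phi(0,0) = 0$ and $D_2\Phi(0,0) = L$. Theorem \ref{th32} gives $C^1$ curves $v(s) \in E_1$ and $w(s) \in F_2$, defined for $|s| < \epsilon$ and vanishing at $0$, such that
\[
f(x(s)) = w(s), \qquad \text{where } x(s) := \hat{x} + sh - v(s).
\]
Take $\epsilon$ so small that $x(s) \in A_0$. The chain rule and (c) give
\begin{equation}\label{eq42}
w'(s) = Df(x(s))\,x'(s) \in F_2 \cap \Img Df(x(s)) = \{0\}.
\end{equation}
So $w(s) = w(0) = 0$, and $x(s)$ is feasible. Thus $J(x(s))$ has a local maximum at $s = 0$, and $DJ(\hat{x})x'(0) = 0$. Also $Tx'(0) = 0$ by \eqref{eq42}. Since $x'(0) = h - v'(0)$ and $v'(0) \in E_1$, we conclude that
\[
DJ(\hat{x})h = DJ(\hat{x})v'(0) = \lambda(Tv'(0)) = \lambda(Th). \qedhere
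\]
\end{proof}

\begin{remark}\label{rem42}
When $T$ is surjective we have $F_2 = \{0\}$, and the argument reduces to the textbook proof of the Lagrange rule with a complemented kernel. The passage to constant rank costs only the variable $w$ and the line \eqref{eq42}.

The ingredients are classical. Solving an equation up to a remainder in a complement of the image is the idea of the Lyapunov--Schmidt reduction. The functional \eqref{eq41} is the multiplier $DJ(\hat{x}) \circ T^+$ of \cite{Ma}, where $T^+$ is the generalized inverse associated with $E_1$ and $F_2$. The usual proof of the rank theorem (see \cite{AMR}, Theorems 2.5.14 and 2.5.15) builds a chart in $X$, shows that in this chart $f$ does not depend on the kernel variable, and then builds a chart in $Y$. Line \eqref{eq42} is the one-variable counterpart of the middle step. The simplification is that this step can be done on one curve, in the original coordinates, and that it then suffices. In finite dimension, the multiplier rule under constant rank goes back to Janin \cite{Ja}.
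\end{remark}

\section{A variational problem in discrete time}
In this section Theorem \ref{th41} is applied, one date at a time as in \cite{Bl}, to a problem with infinite horizon. The data are a set $A \subset X$, a point $\sigma \in A$, a discount factor $\beta \in (0,1)$, functions $u_t : A \times A \to \R$ for $t \in \N$, and mappings $g_t : A \to Y$ for $t \in \N_*$. The problem is
\[
(\mathcal{V})
\left\{
\begin{array}{rl}
{\rm Maximize} & \sum_{t=0}^{+\infty} \beta^t u_t(x_t, x_{t+1})\\
{\rm subject\; to} & \underline{x} \in \ell^{\infty}(\N, A), \quad x_0 = \sigma, \quad g_t(x_t) = 0 \ \ (t \in \N_*).
\end{array}
\right.
\]
The maximum is taken over the admissible sequences for which the series converges.

\begin{theorem}\label{th51}
Suppose that $(\mathcal{V})$ has a solution $\underline{\hat{x}}$ with the following properties, where $K$ and $c$ are constants independent of $t$.
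\begin{enumerate}
\item[(H1)] For all $t \in \N$, $\hat{x}_t \in \Int A$, $u_t$ is Fr\'echet differentiable at $(\hat{x}_t, \hat{x}_{t+1})$, and $\Vert D_i u_t(\hat{x}_t, \hat{x}_{t+1}) \Vert \leq K$ for $i = 1,2$.
\item[(H2)] For all $t \in \N_*$, $g_t$ is $C^1$ near $\hat{x}_t$, and conditions {\rm (b)} and {\rm (c)} of Theorem \ref{th41} hold with $(g_t, \hat{x}_t)$ in place of $(f, \hat{x})$.
\item[(H3)] For all $t \in \N_*$, each $y \in \Img Dg_t(\hat{x}_t)$ can be written $y = Dg_t(\hat{x}_t)h$ with $\Vert h \Vert \leq c \Vert y \Vert$.
\end{enumerate}
Then there are $p_t \in Y^*$ such that, for all $t \in \N_*$, $\Vert p_t \Vert \leq 2cK\beta^{t-1}$ and
\begin{equation}\label{eq51}
\beta^t D_1 u_t(\hat{x}_t, \hat{x}_{t+1}) + \beta^{t-1} D_2 u_{t-1}(\hat{x}_{t-1}, \hat{x}_t) = p_t \circ Dg_t(\hat{x}_t).
\end{equation}
In particular $(p_t)_{t \in \N_*} \in \ell^1(\N_*, Y^*)$.
\end{theorem}

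\begin{proof}
Fix $t \in \N_*$. Put $T_t := Dg_t(\hat{x}_t)$ and let $a_t$ be the left-hand side of \eqref{eq51}. By (H1), $\Vert a_t \Vert \leq 2K\beta^{t-1}$. Replacing $\hat{x}_t$ by another zero of $g_t$ keeps the sequence admissible and changes only two terms of the series. Hence $\hat{x}_t$ maximizes
\[
x \mapsto \beta^{t-1} u_{t-1}(\hat{x}_{t-1}, x) + \beta^t u_t(x, \hat{x}_{t+1})
\]
on $\{x \in \Int A : g_t(x) = 0\}$. Theorem \ref{th41} gives $q_t \in Y^*$ with $a_t = q_t \circ T_t$. For $y \in \Img T_t$ and $h$ as in (H3),
\[
|q_t(y)| = |a_t(h)| \leq 2cK\beta^{t-1} \Vert y \Vert.
\]
By the Hahn--Banach theorem, the restriction of $q_t$ to $\Img T_t$ has an extension $p_t \in Y^*$ of norm at most $2cK\beta^{t-1}$. It satisfies $p_t \circ T_t = q_t \circ T_t = a_t$.
\end{proof}

Theorem \ref{th51} contains Theorem 6.1 of \cite{Bl}. With the labels used there, (A1) and (A3) make the series converge at $\underline{\hat{x}}$; (A1), (A2) and (A4) give (H1); (A7), (A11) and (A13) give (H2); and (A12) gives (H3).

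\begin{remark}\label{rem52}
In the arXiv text of \cite{Bl}, $p_t$ is instead chosen to vanish on the given complement $W_t$ of $\Img T_t$. That choice need not be summable. Take $A = X = Y = \R^2$, $\sigma = 0$, $g_t(a,b) = (a,0)$, $u_t((a,b),(a',b')) = a$, $\underline{\hat{x}} = 0$ and $W_t = \R\,(\beta^{-t}, 1)$. The solution of \eqref{eq51} which vanishes on $W_t$ is $p_t(a,b) = \beta^t a - b$, whose norm is at least $1$. This is why we use a norm-preserving extension. The statement of the theorem in \cite{Bl} is not affected.
\end{remark}

\end{document}
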